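# External and Internal Probability in Argumentation. An Asymptotic Equivalence for Independent, Unlikely Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability can enter an argumentation network in two ways. In the external view, the network is drawn at random and then evaluated in Dung's manner. In the internal view of Gabbay and Rodrigues, the probabilities are solutions of equations. They left open how the two views are connected.

We show that the views agree asymptotically when different arguments draw their presence and their attackers independently, and no single attack has probability above $\delta$. For every solution of the equations, the random network can be coupled with a labelling that has exactly the corresponding product distribution, and in which each argument obeys the stable labelling condition with probability at least $1-\varepsilon$. Conversely, any way of selecting an almost stable labelling is close, on average over the arguments, to a mixture of approximate solutions. The errors vanish with $\delta$, uniformly in the size, degrees and cycle structure of the network.

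The restriction to unlikely attacks is necessary. For independent attacks without self-attacks, with largest probability $\delta$, the worst-case error in the first statement lies between $\delta/32$ and $C\delta^{1/10}$.

Under the same independence and smallness assumptions, both directions extend to complete labellings, and to cyclic Bayesian networks with boundedly many values and randomly chosen parents per variable.

## 1 Introduction

This paper determines when probabilities obtained by solving argumentation equations describe the extensions of a random network. Gabbay and Rodrigues [10] end their comparison of probabilistic semantics by calling for a coherent treatment of the external view and of its connection with the internal one. We begin by recalling both.

Let $S$ be a finite set of arguments. Suppose that we are given a probability $p_v$ for each argument $v$ and a probability $p_{uv}$ for each attack of $u$ on $v$.

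**The external view.** Draw all arguments and attacks independently, as in Li, Oren and Norman [14]. The result is an ordinary network, whose extensions are defined as in Dung [6]. Call a labelling $\sigma:S\to\{\mathbf{in},\mathbf{out}\}$ *legal at $v$* if

$$\sigma_v=\mathbf{in}\iff v\text{ is present and no attack drawn on }v\text{ comes from an argument labelled }\mathbf{in}.\tag{E1}$$

The stable extensions are the labellings that are legal everywhere.

**The internal view.** Regard the arguments as independent propositions with probabilities $x_v$, and require the two sides of (E1) to be equally probable. This gives

$$x_v=p_v\prod_{u}(1-p_{uv}x_u).\tag{E2}$$

For a fixed network $\langle S,R\rangle$, where $Att(v)$ is the set of attackers of $v$, we get

$$x_v=\prod_{u\in Att(v)}(1-x_u).\tag{E3}$$

These are Gabbay's equations $\mathrm{Eq}_{\rm inv}$ [9]. The product distributions of their solutions are the Method 1 probabilities of [10].

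The derivation of (E2) treats the labels as independent of each other and of the attacks. An extension, however, is chosen after the attacks have been drawn, and it may depend on all of them. Iterating the equations does not in general remove this difficulty. For example, if $|S|=n$, $p_v=1$ and $p_{uv}=c/n$, the limiting equation is $x=e^{-cx}$, whose solution repels the iteration when $c>e$.

Suppose now that every attack has probability at most $\delta$. We prove the following, with errors that tend to zero with $\delta$ and depend on nothing else.

1. **Every solution is realised** (Theorem 3.2). One can choose a labelling of the random network, using additional randomness, so that its overall distribution is exactly the product distribution of the solution. Each individual argument is labelled legally with probability close to 1.
2. **Nothing else is realised** (Theorem 4.1). If a labelling is illegal at an expected fraction at most $\delta$ of the arguments, then its distribution is close, on average over the arguments, to a mixture of approximate solutions.
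3. **Stable extensions almost exist** (Theorem 5.2). Deleting a small expected fraction of $S$ leaves a network with a stable extension.

The small attack probabilities do not make the arguments interact weakly, since an argument may have arbitrarily many attackers. Attacks on the same argument may also be correlated. Theorem 3.3 shows that the first statement fails, for suitable $p_v$, as soon as one attack is likely.

Section 2 sets up a class of systems that includes these networks. Sections 3 and 4 prove the two directions. Section 5 returns to conflict-free sets and gives an exact frequency interpretation of (E3) for every finite network. Earlier work is discussed in Section 6.

## 2 Random networks and their equations

Let $S$ be a set of $n$ arguments and $A$ a set of $k\ge2$ labels. For a labelling $\sigma\in A^S$ and $Q\subseteq S$, write $\sigma(Q)=\{\sigma_u:u\in Q\}$. The restriction of $\sigma$ to $Q$, together with its domain, is written $\sigma_Q$.

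**Definition 2.1.** A *rule of width $q$* consists of sets $Q_1,\dots,Q_q\subseteq S$ and a map $\varphi:(2^A)^q\to A$. Its value on a labelling is

$$f(\sigma)=\varphi(\sigma(Q_1),\dots,\sigma(Q_q)).$$

Its *inputs* are the members of $Q_1\cup\dots\cup Q_q$.

A *system* is a family $(f_v)_{v\in S}$ of independent random rules of width $q$. A labelling $\sigma$ is *legal at $v$* if $f_v(\sigma)=\sigma_v$. The system is *$\delta$-diffuse* if

$$\mathbb P(u\text{ is an input of }f_v)\le\delta\qquad\text{for all }u,v\in S.$$

It has *independent inputs* if $q=1$ and, within each rule, the map $\varphi$ and the events $u\in Q_1$ are mutually independent.

**Definition 2.2.** An *assignment* $x$ gives a distribution $x_v$ on $A$ to each $v$. We also write $x$ for the product of these distributions. For a fixed labelling $\sigma$, let $K_v(\sigma)=K_v(\cdot\mid\sigma)$ be the distribution of $f_v(\sigma)$. The *equations* of the system are

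$$x_v=\Phi_v(x),\qquad\text{where }\Phi_v(x)=\mathbb E_{\sigma\sim x}K_v(\sigma).\tag{E4}$$

The *residual* at $v$ is $r_v(x)=\|x_v-\Phi_v(x)\|$, where $\|\cdot\|$ is total variation distance.

By Brouwer's theorem, (E4) always has a solution.

**Example 2.3.**

1. In a *random network*, each $v$ draws a presence bit and a set $Q_v$ of potential attackers, independently of the other arguments. Condition (E1) defines a rule of width 1. Identifying $x_v$ with $x_v(\mathbf{in})$, we have
$$\Phi_v(x)=\mathbb E\Big[1_{v\text{ present}}\prod_{u\in Q_v}(1-x_u)\Big].$$
With independent inputs, (E4) is (E2).

2. Add the label $\mathbf{und}$. Let the rule return $\mathbf{out}$ if $v$ is absent or $\mathbf{in}\in\sigma(Q_v)$, return $\mathbf{in}$ if $v$ is present and $\sigma(Q_v)\subseteq\{\mathbf{out}\}$, and return $\mathbf{und}$ otherwise. The labellings that are legal everywhere are the complete labellings, with absent arguments marked $\mathbf{out}$. With independent inputs, (E4) reads
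$$x_v(\mathbf{in})=p_v\prod_u\big(1-p_{uv}(1-x_u(\mathbf{out}))\big),\qquad 1-x_v(\mathbf{out})=p_v\prod_u\big(1-p_{uv}x_u(\mathbf{in})\big).$$

3. Take the $Q_j$ to be singletons, and draw the value of $\varphi$ for each combination of their labels from a conditional probability table. This is a Bayesian network in functional form, with $q$ random parents per variable and with cycles allowed.

We write $\mathcal L$ for the law of a random variable, $H$ for entropy and $D$ for relative entropy, with natural logarithms. We use the chain rule, Pinsker's inequality $\|\nu-\mu\|\le\sqrt{D(\nu\|\mu)/2}$, and the standard inequalities

$$\mathbb E_\nu\psi\le D(\nu\|\mu)+\ln\mathbb E_\mu e^{\psi},\tag{P1}$$

$$\mathbb E\,D(\mathcal L(Y\mid Y')\|\mu)\le D(\mathcal L(Y)\|\mu)+H(Y').\tag{P2}$$

By (P1), a distribution $\nu$ carried by a set $C$ has $D(\nu\|\mu)\ge-\ln\mu(C)$.

Throughout, $0<\theta\le\frac12$. For a distribution $p$ on $A$, put $\tilde p=(1-\theta)p+\theta/k$. Since $p(a)\le p'(a)+\|p-p'\|$ and $\ln t\le t-1$, we have

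$$\ln\frac{p(a)}{\tilde p'(a)}\le2\theta+\frac k\theta\|p-p'\|.\tag{P3}$$

Our starting point is that a small random sample of a labelling nearly determines the distribution of every rule's value.

**Definition 2.4.** Let $\Theta\subseteq S$ contain each argument independently with probability $\theta$. A system is *$\theta$-estimable* if there are maps $\hat K_v$ from partial labellings to distributions on $A$ such that, for every $v$ and every fixed $\sigma$,

$$\mathbb E_\Theta\|\hat K_v(\sigma_\Theta)-K_v(\sigma)\|\le\theta^2.$$

**Lemma 2.5.** For all $k,q,\theta$ there is $\delta>0$ such that every $\delta$-diffuse system is $\theta$-estimable. For systems with independent inputs, one can take $\delta=c_k\theta^5$ with $c_k>0$ depending only on $k$.

**Proof.** Fix $v$ and write $f=f_v$. For $J\subseteq\{1,\dots,q\}\times A$, let

$$C_J=\{u:\ u\in Q_j\text{ and }(j,\sigma_u)\in J\text{ for some }j\}.$$

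Then $1[C_J=\varnothing]$ is the product of the bits $1[b\notin\sigma(Q_j)]$ over $(j,b)\in J$. The value of $f$ depends on $\sigma$ only through these $qk$ bits. Multilinear expansion therefore gives

$$1[f(\sigma)=a]=\sum_Jc_J(\varphi,a)\,1[C_J=\varnothing],\qquad |c_J|\le2^{qk}.$$

Put $\alpha=\theta^2/(3k4^{qk})$. It suffices to estimate each quantity of the form

$$m=\mathbb E_f\big[c(\varphi)1[C_J=\varnothing]\big],\qquad|c|\le1,$$

with mean absolute error at most $3\alpha$. Summing these estimates gives a vector with mean $\ell^1$ error at most $\theta^2$. An $\ell^1$-nearest probability vector then has mean total variation error at most $\theta^2$.

Let $b_i(N)=\mathbb P(\mathrm{Bin}(N,\theta)=i)$. We claim that the sequences $b_0,b_1,\dots$ span a dense subspace of the space of sequences tending to zero, with the supremum norm. Suppose that $\ell\in\ell^1$ annihilates all of them. The function $G(z)=\sum_N\ell_Nz^N$ is analytic in the unit disc, and

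$$\frac{\theta^i}{i!}G^{(i)}(1-\theta)=\sum_N\ell_Nb_i(N)=0\qquad\text{for all }i.$$

So $\ell=0$, and the Hahn–Banach theorem proves the claim.

Hence there is a finitely supported $\psi:\mathbb N\to\mathbb R$ with

$$\big|\mathbb E\psi(\mathrm{Bin}(N,\theta))-1[N=0]\big|\le\alpha\qquad\text{for all }N\ge0.$$

Choose $M$ such that $\mathbb E|\psi(\mathrm{Bin}(N,\theta))|\le\alpha$ for $N>M$. Both $\psi$ and $M$ depend only on $\alpha$ and $\theta$. Our estimate is

$$\hat m=\mathbb E_f\big[c(\varphi)\,\psi(|C_J\cap\Theta|)\big],$$

which depends on $\sigma$ only through $\sigma_\Theta$.

Split $\hat m=m_1+m_2$ according to whether $|C_J|\le M$ or $|C_J|>M$. Then $|\mathbb E_\Theta m_1-m|\le\alpha$ and $\mathbb E_\Theta|m_2|\le\alpha$. Let $C'_J$ come from an independent copy of $f$. Disjoint sets have independent intersections with $\Theta$, so

$$\operatorname{Var}_\Theta m_1\le\|\psi\|_\infty^2\,\mathbb P\big(|C_J|\le M,\ C_J\cap C'_J\ne\varnothing\big)\le\|\psi\|_\infty^2M\delta.$$

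This is at most $\alpha^2$ for small $\delta$, which proves the first assertion.

Now suppose that the inputs are independent and $\delta\le\frac12$. Put $w_u=-\ln(1-\mathbb P(u\in Q_1))\le2\delta$, and let $s$ be the sum of $w_u$ over the $u$ with $(1,\sigma_u)\in J$. Then $m=\mathbb E[c]e^{-s}$. Restrict the sum to $\Theta$ and divide by $\theta$ to get $\hat s$, which has mean $s$ and variance at most $2\delta s/\theta$. If $s=0$ then $\hat s=0$. Otherwise, as $t\mapsto e^{-t^2}$ is 1-Lipschitz,

$$\mathbb E|e^{-\hat s}-e^{-s}|\le\mathbb E|\sqrt{\hat s}-\sqrt s|\le\frac{\mathbb E|\hat s-s|}{\sqrt s}\le\sqrt{2\delta/\theta}.$$

This is at most $3\alpha$ when $\delta\le c_k\theta^5$. ∎

**Lemma 2.6.** In a $\theta$-estimable system, every assignment $x$ and every $v$ satisfy

$$\mathbb E_{\sigma\sim x}\|K_v(\sigma)-\Phi_v(x)\|\le4\theta^2.$$

**Proof.** As $\theta\le\frac12$, we can draw disjoint sets $\Theta,\Theta'$, each distributed as in Definition 2.4. Draw $\sigma,\sigma'\sim x$ independently of each other and of these sets. Let $\sigma''$ equal $\sigma$ on $\Theta$ and $\sigma'$ elsewhere. Then $\sigma''$ has law $x$ and is independent of $(\Theta,\Theta')$. Consecutive terms in

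$$K_v(\sigma),\quad\hat K_v(\sigma''_\Theta),\quad K_v(\sigma''),\quad\hat K_v(\sigma''_{\Theta'}),\quad K_v(\sigma')$$

are at mean distance at most $\theta^2$. Average over $\sigma'$ and use convexity. ∎

**Lemma 2.7.** Let the system be $\theta$-estimable, let $T\subseteq S$, and fix $\xi\in A^{S\setminus T}$.

1. Let $\sigma$ be a random labelling that extends $\xi$, is independent of $\Theta$, and satisfies $K_v(\sigma_v\mid\sigma)>0$ for $v\in T$. Put $y_v=(1-\theta)\hat K_v(\sigma_\Theta)+\theta/k$. Then
$$\mathbb E\,D(\mathcal L(\sigma_T\mid\sigma_\Theta)\|y_T)\le\sum_{v\in T}\mathbb E[-\ln K_v(\sigma_v\mid\sigma)]-H(\sigma)+3k\theta|T|.$$
2. The number $Z$ of labellings that extend $\xi$ and are legal throughout $T$ satisfies $\mathbb EZ\le e^{3k\theta|T|}$.

**Proof.** The left side in (1) equals $\sum_{v\in T}\mathbb E[-\ln y_v(\sigma_v)]-H(\sigma\mid\sigma_\Theta)$. By (P3),

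$$\mathbb E[-\ln y_v(\sigma_v)]\le\mathbb E[-\ln K_v(\sigma_v\mid\sigma)]+(k+2)\theta.$$

The sample reveals $\theta|T|$ labels of $T$ on average, so $H(\sigma\mid\sigma_\Theta)\ge H(\sigma)-\theta|T|\ln k$. Since $k+2+\ln k\le3k$, we obtain (1).

For (2), we may assume $\mathbb EZ>0$. Give each extension $\sigma$ of $\xi$ the probability $\prod_{v\in T}K_v(\sigma_v\mid\sigma)/\mathbb EZ$. These numbers sum to 1 because the rules are independent. The right side in (1) is now $3k\theta|T|-\ln\mathbb EZ$, and the left side is nonnegative. ∎

**Construction 2.8.** Independently of everything else, give each $v$ an *override* $o_v$. It equals $*$ with probability $1-\theta$, and each label with probability $\theta/k$. The *smoothed rule* is the pair $\tilde f_v=(f_v,o_v)$. Its value is $f_v(\sigma)$ if $o_v=*$, and $o_v$ otherwise. Let $\mu_v$ be the law of this pair, and $\mu$ the product of the $\mu_v$. The distribution of $\tilde f_v(\sigma)$ is $\tilde K_v(\sigma)$.

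The *doubled system* has label set $A^2$ and rules $(\sigma,\tau)\mapsto(\tilde f_v(\sigma),\tilde f_v(\tau))$.

Both constructions preserve the width, the inputs and the property of having independent inputs. By Lemma 2.5, the original, smoothed and doubled systems are all $\theta$-estimable once $\delta$ is small enough.

## 3 From the internal view to the external view

We shall draw the labelling first, and then draw rules that make it legal. The task is to show that these rules look like the original ones at every argument. For this we need Marton's inequality [16], which is part (1) of the next lemma, and a coordinatewise form of it.

**Lemma 3.1.** Let $\nu,\mu$ be distributions on a product of $m$ finite sets, with $\mu$ a product distribution.

1. If $D(\nu\|\mu)\le\beta m$, they have a coupling $(Y,Y')$ with $\sum_i\mathbb P(Y_i\ne Y'_i)\le m\sqrt{\beta/2}$.
2. If $D(\nu_T\|\mu_T)\le\beta|T|$ for every set $T$ of coordinates, they have a coupling with $\mathbb P(Y_i\ne Y'_i)\le\sqrt{\beta/2}$ for every $i$.

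**Proof.** Let $w$ be a probability vector on the coordinates. Order them so that $w_1\ge\dots\ge w_m$, and put $w_{m+1}=0$. In this order, couple $\nu(\cdot\mid Y_1,\dots,Y_{i-1})$ optimally with $\mu_i$. This produces a coupling of $\nu$ and $\mu$.

Let $d_i$ be the mean relative entropy of the two distributions coupled at step $i$. The inequalities of Pinsker and Jensen give

$$\sum_iw_i\,\mathbb P(Y_i\ne Y_i')\le\Big(\tfrac12\sum_iw_id_i\Big)^{1/2}.$$

Uniform weights and the chain rule give (1). Under the hypothesis of (2), the chain rule gives $d_1+\dots+d_j\le\beta j$ for all $j$. Hence

$$\sum_iw_id_i=\sum_j(w_j-w_{j+1})(d_1+\dots+d_j)\le\beta.$$

So for every $w$, some coupling has weighted disagreement at most $\sqrt{\beta/2}$. The couplings form a compact convex set, and weighted disagreement is bilinear. By the minimax theorem, one coupling works for all $w$. ∎

**Theorem 3.2.** For all $k,q,\theta$ there is $\delta>0$ with the following property. Given a $\delta$-diffuse system and an assignment $x$, the rules can be coupled with a labelling $\sigma$ of law exactly $x$ so that

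$$\mathbb P(\sigma\text{ is illegal at }v)\le3k\sqrt\theta\qquad\text{for every }v\text{ with }r_v(x)\le\theta^2.$$

In particular, if $x$ solves (E4), the bound holds at every argument. For systems with independent inputs, one can take $\delta=c'_k\theta^5$.

**Proof.** Choose $\delta$ as in Construction 2.8, and let $V=\{v:r_v(x)\le\theta^2\}$. Draw $\sigma\sim x$. For $v\in V$, Lemma 2.6 gives $\mathbb E\|x_v-K_v(\sigma)\|\le5\theta^2$. By (P3),

$$\mathbb E\ln\frac{x_v(\sigma_v)}{\tilde K_v(\sigma_v\mid\sigma)}\le6k\theta.\tag{1}$$

Given $\sigma$, draw $g_v$ for $v\in V$ independently, from $\mu_v$ conditioned on $g_v(\sigma)=\sigma_v$. Smoothing ensures that this event has positive probability.

Fix $T\subseteq V$, put $\xi=\sigma_{S\setminus T}$, and let

$$\Delta=D\big(\mathcal L(g_T,\xi)\,\big\|\,\mu_T\otimes x_{S\setminus T}\big)<\infty.$$

With respect to $\mu_T\otimes x$, the pair $(g_T,\sigma)$ has density

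$$\prod_{v\in T}\frac{1[g_v(\sigma)=\sigma_v]}{\tilde K_v(\sigma_v\mid\sigma)}.$$

Computing its relative entropy directly and by the chain rule, we get

$$\sum_{v\in T}\mathbb E[-\ln\tilde K_v(\sigma_v\mid\sigma)]=\Delta+\sum_{v\in T}\mathbb E[-\ln x_v(\sigma_v)]-H(\sigma_T\mid g_T,\xi).$$

Let $Z(g_T,\xi)$ count the extensions of $\xi$ that are legal on $T$ for the rules $g_T$. Since $\sigma$ is one of them, the last entropy is at most $\mathbb E\ln Z$. So (1) gives

$$\Delta\le6k\theta|T|+\mathbb E\ln Z.\tag{2}$$

Now $Z^2$ counts the extensions of $(\xi,\xi)$ that are legal on $T$ in the doubled system. By (P1) and Lemma 2.7(2),

$$2\,\mathbb E\ln Z\le\Delta+\ln\mathbb E_{\mu_T\otimes x_{S\setminus T}}Z^2\le\Delta+3k^2\theta|T|.\tag{3}$$

Combining (2) and (3), we find

$$D(\mathcal L(g_T)\|\mu_T)\le\Delta\le(12k+3k^2)\theta|T|\le9k^2\theta|T|.$$

This holds for every $T\subseteq V$. Lemma 3.1(2) therefore couples $g_V$ with smoothed rules $\tilde f_V\sim\mu_V$ so that $\mathbb P(g_v\ne\tilde f_v)\le3k\sqrt{\theta/2}$ for each $v\in V$. Attach $\sigma$ to this coupling by its conditional law given $g_V$, and draw the rules outside $V$ independently.

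If $g_v=\tilde f_v$ and $o_v=*$, then $f_v(\sigma)=\sigma_v$. The failure probability is thus at most $3k\sqrt{\theta/2}+\theta\le3k\sqrt\theta$. ∎

For the frameworks of the introduction, the hypothesis is also necessary. Given attack probabilities $p=(p_{uv})$, define

$$\operatorname{err}(p)=\sup_{(p_v),\,x}\ \min_{\text{couplings}}\ \max_v\ \mathbb P(\sigma\text{ is illegal at }v).$$

The supremum ranges over presence probabilities and solutions $x$ of (E2). The minimum ranges over couplings of the random network with $\sigma\sim x$.

**Theorem 3.3.** There is an absolute constant $C$ such that, if $p_{vv}=0$ for all $v$ and $\delta=\max p_{uv}$, then

$$\delta/32\le\operatorname{err}(p)\le C\delta^{1/10}.$$

**Proof.** The case $\delta=0$ is immediate. For the upper bound, apply Theorem 3.2 with $\theta=(\delta/c'_2)^{1/5}$. If this exceeds $\frac12$, the bound is trivial for large $C$.

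For the lower bound, let $p_{uv}=\delta$ and $p_{vu}=\delta'$. Give $u$ and $v$ presence probability $\frac12$, and all other arguments presence probability 0. Every solution has $x_u,x_v\le\frac12$, and hence

$$x_ux_v\ge\tfrac14(1-\delta/2)(1-\delta'/2).$$

Both arguments can be legally $\mathbf{in}$ only if both are present and neither attacks the other. This has probability $\frac14(1-\delta)(1-\delta')$, which is at most $x_ux_v-\delta/16$. So one of the two labels is illegal with probability at least $\delta/32$. ∎

**Remark 3.4.** Some error must remain for every $\delta>0$. Take many disjoint directed triangles whose attacks have probability $\delta$. With high probability one of them is drawn in full, and then there is no stable extension.

Independence between the rules cannot be dropped either. Partition $n$ arguments uniformly at random into directed triangles. Each attack has probability $1/(n-1)$, but every two-valued labelling is illegal at $n/3$ or more arguments.

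## 4 From the external view to the internal view

We now let the labelling depend on the rules in any way whatever. The statement allows us to condition on an event, such as the existence of a stable extension.

**Theorem 4.1.** For all $k,q$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Draw the rules of a $\delta$-diffuse system, conditioned on an event of probability at least $e^{-\delta n}$. Let $\sigma$ be any random labelling whose expected number of illegal labels is at most $\delta n$.

Then there are a random assignment $X$ and a labelling $\tau$, jointly distributed with $\sigma$, such that $\tau$ has the product law $X$ given $X$, and

$$\mathbb E\sum_vr_v(X)\le\varepsilon n,\qquad\sum_v\mathbb P(\sigma_v\ne\tau_v)\le\varepsilon n.$$

The residuals are those of the unconditioned system.

**Proof.** We use parameters $\rho\in(0,1/k)$, $M\in\mathbb N$ and $\theta$, to be chosen at the end. Put $\beta=5k\theta$. Take $\delta$ as in Construction 2.8, and so small that $\delta(1+\ln(k/\theta))\le\theta$.

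**Step 1: a sample makes the labels nearly independent.** Put $o_v=*$ where $\sigma$ is legal, and $o_v=\sigma_v$ elsewhere. The rules $g_v=(f_v,o_v)$ make $\sigma$ legal everywhere. In the chain rule for $D(\mathcal L(g)\|\mu)$, the conditioning of the $f_v$ contributes at most $\delta n$. The overrides contribute at most their expected negative log-probability under $\mu$. Hence

$$D(\mathcal L(g)\|\mu)\le\delta n+2\theta n+\delta n\ln(k/\theta)\le3\theta n.$$

Given $\sigma$, the law of $g$ is carried by a set of $\mu$-measure $\prod_v\tilde K_v(\sigma_v\mid\sigma)$. By (P1) and (P2),

$$\sum_v\mathbb E[-\ln\tilde K_v(\sigma_v\mid\sigma)]\le\mathbb E\,D(\mathcal L(g\mid\sigma)\|\mu)\le3\theta n+H(\sigma).$$

Draw $\Theta$ independently and put $W_0=\sigma_\Theta$. Apply Lemma 2.7(1) to the smoothed system with $T=S$. It gives an assignment $y$, determined by $W_0$, with

$$\mathbb E\,D(\mathcal L(\sigma\mid W_0)\|y)\le\beta n,\qquad\mathbb E\|y_v-K_v(\sigma)\|\le3\theta\quad\text{for all }v.\tag{4}$$

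The second bound adds the estimation error $\theta^2$ and two smoothing errors of at most $\theta$ each.

We cannot simply take $X=y$, because a few influential arguments may still be correlated. We first reveal a few more labels.

**Step 2: the assignment $X$.** Let $L=\{u:y_u(\sigma_u)<\rho\}$ and $W_1=(W_0,\sigma_L)$. Let $y'$ be $y$ conditioned on this same information. It is a product distribution. For $u\in L$ its factor is the point mass at $\sigma_u$. For $u\notin L$ its factor is $y_u$ conditioned on the labels of probability at least $\rho$. All nonzero entries of these factors are at least $\rho$.

Put $\nu=\mathcal L(\sigma\mid W_1)$. By (4) and the chain rule, $\mathbb E\,D(\nu\|y')\le\beta n$. As a function of $W_1$, choose $F\subseteq S$ maximising

$$D(\nu_F\|y'_F)-\sqrt\beta\,|F|.$$

Comparison with the empty set gives $\mathbb E|F|\le\sqrt\beta\,n$.

Put $W_2=(W_1,\sigma_F)$ and $\nu'=\mathcal L(\sigma\mid W_2)$. Let $X$ be $y'$ conditioned on $\sigma_F$. If $U\subseteq S\setminus F$ is determined by $W_1$, the chain rule and the choice of $F$ give

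$$\mathbb E\big[D(\nu'_U\|X_U)\mid W_1\big]=D(\nu_{F\cup U}\|y'_{F\cup U})-D(\nu_F\|y'_F)\le\sqrt\beta\,|U|.\tag{5}$$

The chain rule also gives $\mathbb E\,D(\nu'\|X)\le\beta n$. In particular, $\nu'$ is carried by the support of $X$. Apply Lemma 3.1(1) conditionally on $W_2$, followed by Jensen's inequality. We obtain $\tau$ with conditional law $X$ and

$$\sum_v\mathbb P(\sigma_v\ne\tau_v)\le\sqrt\beta\,n.\tag{6}$$

**Step 3: $X$ is close to $y$.** A sample from $y$ has, on average, at most $k\rho n$ labels of probability below $\rho$. So (4) and Lemma 3.1(1) give $\mathbb E|L|\le(k\rho+\sqrt\beta)n$. Outside $L\cup F$ we have $\|X_u-y_u\|\le k\rho$. Therefore

$$\mathbb E\sum_u\|X_u-y_u\|\le(2k\rho+2\sqrt\beta)n.\tag{7}$$

**Step 4: $\Phi(X)$ is close to $y$.** Fix a deterministic rule $f$ with sets $Q_1,\dots,Q_q$. For each $j$ and each label $b$, let $U_{jb}$ consist of the first $M$ members, in a fixed order, of

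$$\{u\in Q_j\setminus F:\ y'_u(b)>0\},$$

or of all its members if there are fewer. The union $U$ of these sets is determined by $W_1$, and $|U|\le qkM$.

Given $W_2$, couple $\sigma\sim\nu'$ and $\sigma'\sim X$ so that they agree on $U$ with maximal probability. They always agree on $F$. Consider the event that they agree on $U$, and that every $U_{jb}$ of size $M$ contains an argument labelled $b$ by $\sigma'$. By (5), Pinsker's inequality and the lower bound $\rho$, this event fails with overall probability at most

$$\zeta=(qkM\sqrt\beta)^{1/2}+qk\,e^{-\rho M}.$$

On this event, $b\in\sigma(Q_j)$ if and only if $b\in\sigma'(Q_j)$. Indeed, if $|U_{jb}|=M$, then both statements hold. Otherwise, in either labelling, $b$ can occur in $Q_j$ only within $F\cup U$. Thus $f(\sigma)=f(\sigma')$.

So the images of $\nu'$ and $X$ under $f$ are at mean distance at most $\zeta$. Average $f$ over the unconditioned law of $f_v$ to get

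$$\mathbb E\big\|\mathbb E[K_v(\sigma)\mid W_2]-\Phi_v(X)\big\|\le\zeta.$$

Since $W_2$ determines $y$, (4) now gives $\mathbb E\|y_v-\Phi_v(X)\|\le3\theta+\zeta$. Together with (7), this yields

$$\frac1n\,\mathbb E\sum_vr_v(X)\le2k\rho+2\sqrt\beta+3\theta+\zeta.$$

Choose $\rho$ small, then $M$ large, and then $\theta$ small. This expression and the factor $\sqrt\beta$ in (6) are then at most $\varepsilon$. ∎

**Remark 4.2.** With the rules of Example 2.3(2), the theorem applies to the grounded labelling, and to every way of selecting a preferred or other complete labelling. These always exist and have no illegal labels.

**Remark 4.3.** Unlike Theorem 3.2, the converse must average over the arguments. Take $m$ certain, unattacked arguments, each attacking a further certain argument $v$ independently with probability $1/m$. Label the actual attackers $\mathbf{out}$ and everything else $\mathbf{in}$. Each label is illegal with probability at most $1/m$, and $v$ is always $\mathbf{in}$. Yet small expected residuals at every argument force the value of $v$ to be near $1/e$ for large $m$.

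**Summary of the results so far.** For diffuse systems of fixed width and label set, the two views produce the same distributions of labellings in the limit $\delta\to0$, up to changes at a vanishing fraction of the arguments. Theorem 4.1 takes almost legal labellings to mixtures of assignments with small mean residual. Theorem 3.2, applied to each component and combined with Markov's inequality, realises every such mixture by an almost legal labelling.

## 5 Approximating stable extensions by conflict-free sets

An almost legal labelling may accept a few conflicting arguments. Withdrawing them leaves their targets unattacked, so we must control how far the damage spreads. Say that a set $E$ *misses* an argument if that argument is present, is not in $E$, and is not attacked by $E$. Let $h$ denote the binary entropy function.

**Lemma 5.1.** Let $(Q_v)_{v\in S}$ be independent random subsets of $S$. Let $B$ be a random subset depending on them in any way. Then

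$$\mathbb E|\{v:Q_v\cap B\ne\varnothing\}|\le H(B)+2\sum_{u,v}\mathbb P(u\in Q_v)\,\mathbb P(u\in B).$$

**Proof.** For a fixed set $b$, let $Y_b$ count the $v$ with $Q_v\cap b\ne\varnothing$. Independence gives

$$\ln\mathbb Ee^{Y_b}\le(e-1)\sum_v\sum_{u\in b}\mathbb P(u\in Q_v).$$

Apply (P1) to the law of $(Q_v)$ given $B=b$, average over $b$, and use (P2). ∎

**Theorem 5.2.** For every $\varepsilon>0$ there is $\delta>0$ such that, in every $\delta$-diffuse random network on $n$ potential arguments, one can choose a conflict-free set that misses at most $\varepsilon n$ arguments in expectation. Deleting the missed arguments makes this set a stable extension.

**Proof.** The degrees are unbounded, so we first reduce the number of relevant attackers. Fix small $\rho$ and $\theta$, and put $M=\rho^{-1}\ln(3/\theta^3)$ and $\eta=\theta+9\sqrt\theta\le\frac12$.

Let $\chi:[0,1]\to[0,1]$ be continuous, equal to 0 on $[0,\rho]$ and equal to 1 on $[2\rho,1]$. With $\Phi$ as in Example 2.3(1), Brouwer's theorem gives $x\in[0,1]^S$ such that

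$$x=\Phi(z),\qquad\text{where }z_u=\chi_ux_u\text{ and }\chi_u=\chi(x_u).$$

Note that $z_u\ge\rho\chi_u$. Independently of the network, let $I$ contain each $u$ independently with probability $\chi_u$. Only members of $I$ will be accepted.

Order $S$. Let $Q_v^0$ be the shortest initial segment of $Q_v$ on which $\sum\chi_u\ge M$, or all of $Q_v$ if there is no such segment. In either case $\sum_{u\in Q_v^0}\chi_u\le M+1$.

For each fixed $I$, define an auxiliary $\delta$-diffuse system with three labels. Its rule at $v$ returns

- $\mathbf{out}$, if $v$ is absent or some member of $Q_v^0\cap I$ is $\mathbf{in}$;
- otherwise $\mathbf{in}$, if $Q_v^0=Q_v$;
- otherwise $\mathbf{und}$.

Regard $x$ as an assignment with no mass on $\mathbf{und}$, and let $r_v^I$ be its residual in this system. Let $t_v^I$ be the probability that the auxiliary rule returns $\mathbf{und}$ on an independent sample from $x$. Whenever it does not, it agrees with the rule (E1) applied after all labels outside $I$ are changed to $\mathbf{out}$. Hence

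$$r_v^I\le|\Phi_v(x1_I)-\Phi_v(z)|+t_v^I.$$

The changed labelling has law $z$ when $I$ is random. By Lemmas 2.5 and 2.6 and Jensen's inequality, the mean of the first term is at most $\theta^3/3$ for small $\delta$. If $Q_v^0\ne Q_v$, then $\prod_{u\in Q_v^0}(1-z_u)\le e^{-\rho M}$. So the mean of the second term is also at most $\theta^3/3$.

Adding $v$ to $I$ changes $r_v^I$ by at most $\delta$. For small $\delta$ we therefore have $\mathbb E r_v^I\le\theta^3$, and also $\mathbb E[r_v^I\mid v\in I]\le\theta^3$ when $\chi_v>0$.

For each $I$, apply Theorem 3.2 to the auxiliary system. Draw the network from its conditional law given the auxiliary rules. This gives the network its correct law, together with a labelling $\sigma$ of law $x$ given $I$. Let $B$ be the set where $\sigma$ is illegal for the auxiliary rules. Markov's inequality yields

$$\mathbb P(v\in B)\le\eta,\qquad\mathbb P(v\in B\cap I)\le\eta\chi_v.$$

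Put $E=\{v\in I\setminus B:\sigma_v=\mathbf{in}\}$. Every $v\in E$ is present, has $Q_v^0=Q_v$, and has no attacker in $I$ labelled $\mathbf{in}$. So $E$ is conflict-free.

If $E$ misses $v$, then $v\in B$, or $\sigma_v=\mathbf{in}$ and $v\notin I$, or $Q_v^0$ meets $B\cap I$. The second case has probability $x_v(1-\chi_v)\le2\rho$. For the third, apply Lemma 5.1 to the sets $Q_v^0$ and to $B\cap I$. The expected number of missed arguments is at most

$$\big(\eta+2\rho+h(\eta)+2(M+1)\eta\big)n.$$

Choose $\rho$ first and then $\theta$, noting that $M\eta\to0$ as $\theta\to0$. ∎

Finally, we give the equations (E3) of an arbitrary fixed network an external meaning.

**Construction 5.3.** Given a finite network $\langle S,R\rangle$, its *random population* $G_N$ has $N$ copies of each argument. For each $u\in Att(v)$, each copy of $v$ is attacked by one uniformly chosen copy of $u$. All choices are independent.

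A set $E$ is *$\eta$-stable* if it is conflict-free and misses at most $\eta N$ arguments. Its *frequency* $\bar E_v$ is the fraction of the copies of $v$ that belong to $E$.

**Theorem 5.4.** For $x\in[0,1]^S$, let $\pi_N(\eta)$ be the probability that $G_N$ has an $\eta$-stable set $E$ with $\max_v|\bar E_v-x_v|\le\eta$.

1. If $x$ solves (E3), then $\pi_N(\eta)\to1$ for every $\eta>0$.
2. Otherwise, $\pi_N(\eta)\to0$ for some $\eta>0$.

**Proof.** The population is $(1/N)$-diffuse. For an assignment $X$ on it, let $\bar X_u$ be the average over the copies of $u$. At each copy of $v$, the value of $\Phi(X)$ is $\prod_{u\in Att(v)}(1-\bar X_u)$.

(1) Giving each copy of $v$ the value $x_v$ solves these equations. Theorem 3.2 gives a labelling in which each argument belongs to the illegal set $B$ with probability $o(1)$, uniformly. The arguments labelled $\mathbf{in}$ outside $B$ form a conflict-free set. Every argument that it misses lies in $B$ or is attacked by $B$. By Lemma 5.1 there are $o(N)$ of these in expectation. Markov's inequality and the law of large numbers complete the proof.

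(2) Suppose that $\pi_N(\eta)\not\to0$ for every $\eta>0$. Choose $N_j\to\infty$ with $\pi_{N_j}(1/j)\ge e^{-N_j/j}$. Condition on the corresponding event, and apply Theorem 4.1 to the labelling of a witnessing set. The frequencies of $\tau$ tend to $x$ in mean. Given $X$, they have mean $\bar X$ and variance at most $1/N_j$, so $\bar X\to x$ in mean as well. The residual bound gives

$$\mathbb E\Big|\bar X_v-\prod_{u\in Att(v)}(1-\bar X_u)\Big|\to0.$$

Hence $x$ solves (E3). ∎

**Example 5.5.** Let $a$ and $b$ attack each other, and let $a$ attack itself. It was observed in [10] that the only solution is $(x_a,x_b)=(0,1)$, so that Method 1 loses the all-undecided extension. By Theorem 5.4 and compactness, this reflects a fact about large populations: with high probability, every nearly stable set accepts almost all copies of $b$.

Now add a self-attacking argument that attacks both $a$ and $b$. The values $\sqrt5-2$ and $(3-\sqrt5)/2$ computed in [10] are then the limiting acceptance frequencies of $a$ and $b$.

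## 6 Comparison with the literature

**Probabilistic argumentation.** The external and internal views are also called the constellation and epistemic approaches [11]. Riveret et al. [18] express both in a common framework of probabilistic labellings. Zaninotto et al. [21] define gradual degrees directly as constellation probabilities. Brouat [3] derives epistemic probabilities as equilibria of a game on a fixed network. These works do not identify the extensions of a random network with the solutions of (E2).

Theorem 5.4 also clarifies how Method 1 differs from two other internal semantics. Wire a population by freely chosen permutations $\pi_{uv}$, so that copy $\pi_{uv}(i)$ of $u$ attacks copy $i$ of $v$. A stable extension is then a family of sets $E_v\subseteq\{1,\dots,N\}$ with

$$E_v^{\,c}=\bigcup_{u\in Att(v)}\pi_{uv}^{-1}(E_u).$$

A union can have any size between the largest of its terms and their sum, up to $N$. So the attainable frequencies are exactly the rational $x\in[0,1]^S$ with

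$$\max_{u\in Att(v)}x_u\le1-x_v\le\sum_{u\in Att(v)}x_u,$$

where an empty maximum is 0. These are Thimm's conditions [19].

If $\pi_{uv}$ must depend only on $v$, the requirement becomes $|E_v^{\,c}|=|\bigcup_uE_u|$. This is the Method 2 equation of [10], $P(v)=P(\bigwedge_u\neg u)$, for the empirical distribution of the models $\{v:i\in E_v\}$. Thus free wiring gives Thimm's semantics, coordinated wiring gives Method 2, and independent wiring gives Method 1. The first two observations are elementary, and resemble the graph-cover description of pseudocodewords in [13].

**Random digraphs and Boolean networks.** Stable extensions are kernels of the reversed attack graph. Their existence in dense uniform random digraphs goes back to Fernandez de la Vega [5] and Tomescu [20]. The closest work is that of Marcus, Turner, Bunin and Derrida [15]. They relate the moments of the number of fixed points of sparse, uniformly wired Boolean networks to mean-field equations, and their inhibitory model is the rule (E1). Fraiman, Lin and Olvera-Cravioto [8] treat recursions on digraphs with a branching-process limit, and give conditions for convergence to an attracting solution.

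Theorems 3.2 and 4.1 allow a different, arbitrary diffuse wiring law at every argument. They need no finite set of types, limiting model, degree bound or stability of the solution. They describe the distribution of the whole labelling, and Theorem 3.2 controls each argument separately.

**Sources of the methods.** Recovering information from a sparse sample of smoothly queried coordinates is an idea of Katz and Trevisan [12]. The inversion of binomial sampling in Lemma 2.5 is a qualitative relative of lossy population recovery [17]. Planting a solution, and combining a second moment with concentration, are established methods for random constraint problems [1]. The sequential coupling in Lemma 3.1 is Marton's [16].

The choice of $F$ in Theorem 4.1 is an entropy version of the bit-fixing decomposition used in [4]. The conclusion of that theorem parallels the decompositions of low-complexity Gibbs measures by Eldan and Gross [7] and Austin [2]. Here the measure comes from an arbitrary selection among solutions of random hard constraints.

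## 7 Conclusions

The product equations of Gabbay and Rodrigues were obtained by translating argumentation into logic. We have shown that they also describe Dung's semantics on random networks, up to a vanishing error, when arguments draw their attackers independently and each attack is unlikely. Every solution occurs, including those that repel numerical iteration, and mixtures of approximate solutions account for everything that occurs. For independent attacks without self-attacks, Theorem 3.3 shows that small attack probabilities are exactly what is needed for realisation at every argument, for all presence probabilities.

Two questions remain. We do not know the best exponent in the upper bound of Theorem 3.3. Our couplings are also non-constructive, and we have not determined which solutions can be realised by an efficient procedure that is given the sampled network.
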